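\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\Van}{V^{\mathrm{an}}}

\title{Dutch Auctions Are Asymptotically Maxmin Optimal\\ in Intent Markets with Limited Liability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an intent market, a user delegates a trade to \emph{solvers}, who search for a price at their own expense. The platform cannot observe the search, verify the price that was found, or know everything the solvers can do. We ask which mechanism guarantees the user the most, in the worst case over solver technologies and equilibria, when only finitely many costly actions are known. We assume that prices are bounded, that search is simultaneous and private, and that a solver who finds nothing cannot be charged.

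For a single swap and $n$ solvers with the same known actions, the ordinary Dutch auction with a fine tick is within $O(1/n)$ of every mechanism, including those that verify prices, pay rebates or exclude solvers. The gap is $O(n^{-4/3})$ against anonymous mechanisms, and against all mechanisms if there is one known action. The second-price auction guarantees nothing. These comparisons rest on an exact formula for the best guarantee. With one known action that is worth its cost, and linear congestion of strength $\gamma\to0$, the optimal whitelist has size of order $\gamma^{-1/2}$, and the Dutch auction on it is optimal up to $O(\gamma^{2/3})$. We end with extensions to multi-asset intents and entry fees.
\end{abstract}

\section{Introduction}

Protocols such as UniswapX let a user state the trade they want and leave its execution to solvers. The solvers look for liquidity and then compete for the order in a Dutch auction. Many other designs are available. The platform could set a reserve, reward losing solvers, share surplus with a preferred solver, or build tools that verify execution quality. This paper determines how much any of them can add to the price that the user is guaranteed.

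\paragraph{Entry, effort and congestion.}
Chitra, Kulkarni, Pai and Diamandis~\cite{CKPD} study the Dutch auction when solvers pay to enter and to search. They find that few solvers enter, and that congestion can make a cap on entry desirable. Their analysis fixes the auction and the solvers' technology. They observe that the user is a principal who cannot verify the best available price, and they close by asking whether the robust contracts of Carroll~\cite{Car} can be implemented in intent markets. We take up that question.

\paragraph{Robust contracts.}
Carroll's principal knows some of a single agent's actions and maximizes her worst-case payoff over all larger action sets. A linear share of output is optimal. Dai and Toikka~\cite{DT} obtain linear contracts for teams in which each agent may affect everyone's output. Kambhampati~\cite{Kam} studies independent agents with additive output. Selecting the principal's preferred equilibrium, he shows that pay should depend on the others' performance. All of these contracts need verifiable output. A solver who is offered a share of the price improvement can conceal the improvement and keep all of it. Bu et al.~\cite{Bu} combine auctions with contracts, but also condition payments on observed quality.

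\paragraph{Auctions with entry.}
When the technology is known and symmetric entry drives profits to zero, an efficient auction is optimal for the seller~\cite{LS}. This conclusion is sensitive to the technology. Private entry costs call for a reserve~\cite{MW}, and in the Poisson entry model of Jehiel and Lamy~\cite{JL} the seller should discriminate against incumbents. Our platform does not know whether there are incumbents or who they are.

\paragraph{Revenue guarantees.}
Bergemann, Brooks and Morris~\cite{BBM17,BBM19} compute the worst-case revenue of the first-price auction over information structures, and show that it is the best among standard auctions. Zhang~\cite{Zha} treats coarse equilibria. Brooks and Du~\cite{BD} find the mechanism with the best guarantee under common values, and it is not a first-price auction. In these papers bidders do not choose the distribution of their values. Our lower bounds borrow the random deviations used in the price of anarchy literature~\cite{ST,HHT}, in particular the idea of bidding a sample of the equilibrium price~\cite{FFGL}.

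\paragraph{This paper.}
We show that in a large market the Dutch auction is already an optimal robust contract. Prices lie in $[0,1]$, and a solver who finds nothing may walk away. A mechanism's guarantee is the user's lowest expected payoff over all technologies and all equilibria.

First, we compute the best guarantee $V_n$ of any mechanism for $n$ solvers, allowing it to verify what they find (Theorem~\ref{thm:value}). For $n=1$ the formula is Carroll's.

Second, we compare $V_n$ with the guarantee $D_n$ of the Dutch auction for a single swap. If the solvers have the same known actions and the tick is at most $n^{-2}$, then $V_n-D_n=O(1/n)$ (Theorem~\ref{thm:dutch}). Both converge to the surplus of a market with free Poisson entry. The auction achieves this without verifying anything and without being told the known actions.

Third, the auction also matches the $1/n$ correction to this limit (Theorem~\ref{thm:finite}). It is within $O(n^{-4/3})$ of every anonymous mechanism, and of every mechanism when there is one known action. In the latter case we obtain a statement in the style of Bulow and Klemperer~\cite{BK}: $O(n^{2/3})$ more solvers are worth as much as verification and optimal design together.

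Fourth, for one known action and weak linear congestion, we find the optimal number of solvers to admit (Theorem~\ref{thm:congestion}). Finally, we remove the need for verification from multi-asset intents, at a cost of $O(1/n)$, when the market is symmetric and the known actions have finite support (Theorem~\ref{thm:quotes}).

\section{A robust model}

\paragraph{Solvers.}
There are $n$ risk-neutral solvers. Solver $i$'s search produces an \emph{outcome} $x_i$ in a measurable space $X_i$. This space contains a null outcome $0$, which means that nothing was found. The total gain available over the public market is a measurable function $f(x)\in[0,1]$, with $f(x)\ge f(0,x_{-i})$ for every $i$. Our main case is the \emph{single swap}, where $x_i=p_i\in[0,1]$ is solver $i$'s price in excess of the public price, and $f(p)=\max_i p_i$.

An \emph{action} is a pair $(F,c)$: the solver pays $c\ge0$ and draws an outcome from $F$, independently of the others. Every solver has the idle action $(\delta_0,0)$. The platform also knows that solver $i$ has a finite set $\mathcal A_i$ of actions $(F_a,c_a)$, with $c_a\ge\cmin>0$. One known action describes costly entry, and several describe levels of effort. A \emph{technology} adds any finite set of further actions to each solver. These may differ across solvers and may be free. The solvers know the technology.

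\paragraph{Mechanisms.}
The platform first commits to a mechanism. The solvers then choose actions simultaneously, observe only their own outcomes, and send messages $b_i$ from finite sets. The mechanism specifies bounded measurable payoffs $w_i(x,b)$ for the solvers, gross of search costs, and $w_0(x,b)$ for the user. We impose two conditions.
\begin{enumerate}
\item \emph{Feasibility}: $w_0+\sum_i w_i\le f(x)$.
\item \emph{Limited liability}: each solver $i$ has a message that gives $w_i\ge0$ whenever $x_i=0$.
\end{enumerate}
This class contains auctions with reserves, partial fills, rebates, whitelists, and lotteries drawn after the messages are sent. Since payoffs may depend on $x$ in any way, it also contains contracts that verify outcomes.

\paragraph{Guarantees.}
In a mixed Nash equilibrium, write $R$ for the user's expected payoff and $U_i$ for solver $i$'s expected payoff net of costs. Equilibria exist (Appendix~\ref{app:upper}), and the two conditions give
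\begin{equation}\label{eq:rents}
U_i\ge0,\qquad R+\sum_i U_i\le1 .
\end{equation}
The \emph{guarantee} of a mechanism is the infimum of $R$ over all technologies and equilibria. Let $V_n$ be the supremum of the guarantees of all mechanisms.

We call $f$ \emph{symmetric} if the solvers share an outcome space and $f$ is a fixed function of the multiset of non-null outcomes, the same for every $n$. The \emph{market} is symmetric if, in addition, all the sets $\mathcal A_i$ are equal. The unknown actions need not be symmetric. In a symmetric market, $\Van_n$ denotes the best guarantee among anonymous mechanisms, meaning those that are invariant under relabeling the solvers.

\subsection{The best guarantee}

Choose weights $\mu_{ia}\ge0$ for $a\in\mathcal A_i$, and set
\[
m_i=\sum_a\mu_{ia},\qquad M=\sum_i m_i,\qquad
H_i=\frac{\delta_0+\sum_a\mu_{ia}F_a}{1+m_i}.
\]
Thus $H_i$ is the outcome of a solver who searches with odds $m_i$ to one. For independent $x_i\sim H_i$, define
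\[
J(\mu)=\E_H f(x)-\sum_{i,a}\mu_{ia}c_a .
\]
Since $J(0)\ge0$, this continuous function has a maximizer, and every maximizer has $M\le1/\cmin$.

\begin{theorem}\label{thm:value}
We have $V_n=\max_\mu J(\mu)$. In a symmetric market, $\Van_n$ is the maximum of $J$ over weights that are the same for all solvers.
\end{theorem}

For the upper bound, Appendix~\ref{app:upper} takes any mechanism and finds weights $\mu$ with the following property. If each solver can draw from $H_i$ for free, then doing so is an equilibrium, and solver $i$ earns at least $\sum_a\mu_{ia}c_a$. We now give a contract that attains the bound.

\paragraph{An optimal contract.}
Fix $\mu$ and $x$. For $s\in[0,1]$, form a random profile $x^s$ as follows. Independently for each $j$, keep $x_j$ with probability $s^{1+m_j}$, and otherwise replace it by a draw from $H_j$. The contract has no messages. It pays solver $i$
\begin{equation}\label{eq:contract}
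w_i(x)=\int_0^1 s^{m_i}\,\E\big[f(x_i,x^s_{-i})-f(0,x^s_{-i})\big]\,ds\ \ge 0,
\end{equation}
and leaves $f(x)-\sum_i w_i(x)$ to the user. At $\mu=0$ this is Owen's formula for the Shapley value~\cite{Owe}.

The expectation $\E f(x^s)$ is multilinear in the probabilities $s^{1+m_i}$. Differentiating in $s$ and integrating over $[0,1]$ gives
\[
f(x)-\E_Hf=\sum_i(1+m_i)\Big(w_i(x)-\E_{x_i'\sim H_i}w_i(x_i',x_{-i})\Big).
\]
Because $w_i(0,x_{-i})=0$, this rearranges to
\begin{equation}\label{eq:identity}
f(x)-\sum_i w_i(x)=\E_Hf+\sum_{i,a}\mu_{ia}\Big(w_i(x)-\E_{x_i'\sim F_a}w_i(x_i',x_{-i})\Big).
\end{equation}
Take expectations in any equilibrium of any technology. Solver $i$ does not gain by switching to action $a$, and its current cost is nonnegative. Each bracket in~\eqref{eq:identity} therefore has expectation at least $-c_a$, so $R\ge J(\mu)$. In a symmetric market with equal weights, the contract is anonymous. This proves both lower bounds in Theorem~\ref{thm:value}.

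\paragraph{One solver.}
For a single swap and $n=1$, the contract is linear: $w(p)=p/(1+m_1)$. With one known action and $c<\E_Fp$, the guarantee is $(\sqrt{\E_Fp}-\sqrt c)^2$, as in~\cite{Car}.

\subsection{Free entry}

Suppose that $f$ is symmetric. Let $\Pi$ be a Poisson process of outcomes with intensity $\sum_{i,a}\mu_{ia}F_a$, and define
\[
W(\mu)=\E f(\Pi)-\sum_{i,a}\mu_{ia}c_a .
\]
In a symmetric market, $W$ depends only on the total weight of each action, so $W^\star=\max_\mu W(\mu)$ does not depend on $n$. It is the largest surplus that Poisson entry with the known actions can produce. Again, a maximizer has $M\le1/\cmin$.

\begin{lemma}\label{lem:poisson}
If $f$ is symmetric, then $W(\mu)-\frac12\sum_i m_i^2\le J(\mu)\le W(\mu)$.
\end{lemma}

\begin{proof}
Split $\Pi$ into independent processes $\Pi_i$ with intensities $\sum_a\mu_{ia}F_a$. The process $\Pi_i$ is empty with probability $e^{-m_i}\le1/(1+m_i)$. It has one point with probability $m_ie^{-m_i}\le m_i/(1+m_i)$. We can therefore couple it with $x_i\sim H_i$ so that $x_i$ is null or a point of $\Pi_i$, and the two agree unless $\Pi_i$ has at least two points. That event has probability at most $m_i^2/2$. Both bounds follow, since $f$ takes values in $[0,1]$ and does not decrease when outcomes are added.
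\end{proof}

For a single swap we identify distributions with their CDFs, and
\[
W(\mu)=\int_0^1\big(1-e^{-\Lambda(p)}\big)\,dp-\sum_{i,a}\mu_{ia}c_a,
\qquad \Lambda(p)=\sum_{i,a}\mu_{ia}\big(1-F_a(p)\big).
\]

\section{The Dutch auction}

This section concerns a single swap. Search takes place before the clock starts, so we may treat the Dutch auction as a first-price auction. Each solver abstains or bids on the grid $\{0,h,2h,\dots,1\}$, where $h$ is the tick. The highest bid wins and is paid to the user, and ties are broken uniformly at random. If nobody bids, the order goes to the public market and the user gains $0$. Let $D_n$ be the guarantee of this auction.

\subsection{Large markets}

\begin{theorem}\label{thm:dutch}
For any known actions and any weights $\mu$,
\[
D_n\ge W(\mu)-\max_i m_i-Mh .
\]
In a symmetric market, therefore,
\[
W^\star-\frac{1/n+h}{\cmin}\ \le\ D_n\ \le\ V_n\ \le\ W^\star .
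\]
\end{theorem}

The proof shows that low revenue would make the known actions profitable, which is incompatible with the bound~\eqref{eq:rents} on total profits.

\paragraph{The value of entering.}
Fix a technology and an equilibrium. Let $B_i$ be solver $i$'s bid, with abstention recorded as $-h$. Let $B=\max(0,B_1,\dots,B_n)$ be the payment to the user, and let $\beta$ be its quantile function, so that $R=\int_0^1\beta(y)\,dy$. For $p\in[0,1]$ define
\[
u(p)=\sup_{0<y<1}y\,(p-\beta(y)),\qquad
u_i(p)=\max_{b}\ (p-b)\,\Prob(B_j\le b\text{ for all }j\ne i),
\]
where $b$ ranges over the grid. The choices $b=\beta(y)$ and $b=0$ show that $u_i\ge u$. A solver with price $p$ can secure $u_i(p)-h$. It bids one tick above the maximizing $b$, or abstains if that bid would exceed $p$. Hence
\begin{equation}\label{eq:deviation}
U_i+h+c_a\ \ge\ \E_{F_a}u_i\ \ge\ \E_{F_a}u\qquad\text{for all }a\in\mathcal A_i .
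\end{equation}
The function $u$ is convex, with $u(0)=0$ and slopes in $[0,1]$. Write $u(p)=\int_0^pq(t)\,dt$ with $q$ nondecreasing. Then $\E_{F_a}u=\int_0^1q(1-F_a)$. Summing~\eqref{eq:deviation} with weights $\mu_{ia}$ gives
\begin{equation}\label{eq:entry}
\int_0^1q\Lambda\ \le\ \sum_{i,a}\mu_{ia}c_a+\sum_i m_i(U_i+h).
\end{equation}

\paragraph{Revenue.}
By the definition of $u$, we have $y\beta(y)\ge\int_0^p(y-q(t))\,dt$ for every $p$. Since $q$ is nondecreasing, maximizing over $p$ yields
\[
\beta(y)\ \ge\ \beta_q(y):=\int_0^1\Big(1-\frac{q(t)}y\Big)_+dt .
\]
Let $\Delta=\int_0^1(\beta-\beta_q)\ge0$ and $\psi(z)=\int_0^1(1-z/y)_+\,dy=1-z+z\ln z$. Then
\[
R=\Delta+\int_0^1\psi(q(t))\,dt .
\]
Put $q^\star=e^{-\Lambda}$. The function $z\mapsto\psi(z)+z\Lambda(t)$ has second derivative $1/z\ge1$ on $(0,1]$. It attains its minimum $1-q^\star(t)$ at $z=q^\star(t)$. Thus $\psi(q)+q\Lambda\ge1-q^\star+\frac12(q-q^\star)^2$. Integrating and using~\eqref{eq:entry}, we obtain
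\begin{equation}\label{eq:main}
R\ \ge\ W(\mu)-\sum_i m_i(U_i+h)+\Delta+\frac12\int_0^1(q-q^\star)^2 .
\end{equation}
Since $R\ge0$, \eqref{eq:rents} gives $\sum_i m_iU_i\le\max_i m_i$. This proves the first claim of Theorem~\ref{thm:dutch}. For the second, divide a maximizer of $W$ equally among the solvers, so that $m_i=M/n$. The bound $V_n\le W^\star$ follows from Theorem~\ref{thm:value} and Lemma~\ref{lem:poisson}. \qed

\paragraph{Deterministic prices.}
Suppose that the only known action yields the price $1$ at cost $c<1$. Maximizing $J$ and $W$ gives
\[
V_n=1+nc-(n+1)\,c^{\,n/(n+1)},\qquad W^\star=1-c+c\ln c .
\]

\paragraph{Uniform prices.}
Suppose instead that it yields a uniform price at cost $c=0.01$. Then $W=1-(1-e^{-M})/M-cM$, and $W^\star\approx0.80$. The best contract with a single solver guarantees about $0.37$, even with verification.

\paragraph{The payment rule matters.}
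The second-price auction without a reserve has guarantee $0$ for every $n$. Give solver~1 a free action that yields the price $1$. It is an equilibrium for this solver to bid $1$ while the others stay idle, and the user then receives nothing. In the Dutch auction, an incumbent can deter entry only with bids that it has to pay. Revenue equivalence in the symmetric model hides this difference.

\subsection{Finite markets}

Theorem~\ref{thm:dutch} leaves a gap of order $1/n$. This is also the order of the benefit from enlarging the market, so it matters when entry is capped. The next result closes the gap at that order.

\begin{theorem}\label{thm:finite}
Consider a symmetric market, and let $h\le n^{-2}$. There is a constant $C$, depending only on $\cmin$, such that
\[
0\le\Van_n-D_n\le Cn^{-4/3}.
\]
If there is one known action $(F,c)$, then $\Van_n=V_n$. If also $c<\E_Fp$, let $M>0$ solve $\int_0^1(1-F)e^{-M(1-F)}=c$, and put
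\begin{equation}\label{eq:L}
L=\frac{M^2}2\int_0^1\big(1-F(p)^2\big)\,e^{-M(1-F(p))}\,dp>0 .
\end{equation}
Then
\[
V_n=W^\star-\frac Ln+O(n^{-2}),\qquad D_n=W^\star-\frac Ln+O(n^{-4/3}).
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. It has to cover every equilibrium of every asymmetric technology, so it cannot rely on solving for bids. Instead, the last two terms of~\eqref{eq:main} force any bad equilibrium to have nearly the same winning bids as free entry. This limits the margins of all the solvers who rarely win, and hence limits their profits.

\paragraph{More solvers or a better mechanism.}
With one known action, compare the two expansions at $n$ and at $n'=n+\lceil Kn^{2/3}\rceil$. Since $L/n-L/n'\sim KLn^{-4/3}$, a large enough constant $K$ gives $D_{n'}\ge V_n$ for all large $n$. So the plain auction, in a market that is larger by a vanishing fraction, does at least as well as any mechanism with verified prices.

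\subsection{Congestion}

Call a solver \emph{active} if it takes any action other than the idle one. Following~\cite{CKPD}, we now let a known action cost $c_a(j)\ge\cmin$ when $j$ other solvers are active, where $c_a$ is nondecreasing. The costs of unknown actions may be any nonnegative functions of $j$. The platform admits $k$ solvers from an unlimited pool with the same known actions, and chooses a mechanism for them. As before, it does not observe actions.

\paragraph{Reduction to fixed costs.}
On a whitelist of size $k$, Theorems~\ref{thm:value}--\ref{thm:finite} hold with $c_a=c_a(k-1)$. Indeed, the lower bounds use only three facts about costs: they are nonnegative, they do not depend on messages, and a deviation to $a$ costs at most $c_a(k-1)$. In the equilibrium built for the upper bound, all $k$ solvers are active, so this deviation costs exactly $c_a(k-1)$. The best guarantee under congestion is therefore the maximum over $k$ of the formula in Theorem~\ref{thm:value}.

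\begin{theorem}\label{thm:congestion}
Suppose that there is one known action, with distribution $F$ and cost $c+\gamma j$, where $0<c<\E_Fp$. Let $W^\star$, $M$ and $L$ be the quantities of Theorem~\ref{thm:finite} at $\gamma=0$. As $\gamma\downarrow0$, every optimal whitelist has size
\[
k^\star=(1+o(1))\sqrt{\frac{L}{M\gamma}},
\]
and the best guarantee is $W^\star-(2+o(1))\sqrt{LM\gamma}$. The Dutch auction on this whitelist, with tick at most $(k^\star)^{-2}$, is within $O(\gamma^{2/3})$ of the best guarantee.
\end{theorem}

\begin{proof}
Display the dependence on the cost, and let $c_k=c+\gamma(k-1)$. The platform maximizes $V_k(c_k)$, which is zero for large $k$. The function $W^\star(\cdot)$ is nonincreasing, with derivative $-M<0$ at $c$. Near $c$, the coefficient $L$ is continuous in the cost and the expansion of $V_k$ is uniform. Hence, if $k\to\infty$ and $\gamma k\to0$,
\begin{equation}\label{eq:tradeoff}
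V_k(c_k)=W^\star(c)-(1+o(1))\big(M\gamma k+L/k\big).
\end{equation}
In particular the optimal value tends to $W^\star(c)$.

We always have $V_k(c_k)\le\min\{V_k(c),W^\star(c_k)\}$. Also $V_k(c)<W^\star(c)$ for each fixed $k$, because $V_k(c)$ is nondecreasing in $k$ and $L>0$. An optimal whitelist must therefore satisfy $k^\star\to\infty$ and $\gamma k^\star\to0$. Minimizing the bracket in~\eqref{eq:tradeoff} gives the stated size and value. The last claim is Theorem~\ref{thm:finite} with $n=k^\star$.
\end{proof}

\paragraph{Discussion.}
Chitra et al.\ show by example that a cap can help within the Dutch auction. In the setting of Theorem~\ref{thm:congestion}, no mechanism with limited liability removes the need for a cap. Once the cap is chosen correctly, the gain from replacing the auction is of smaller order than the loss from congestion.

\section{Model extensions}

\paragraph{Multi-asset intents.}
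Let $Z$ be a finite set of fills, such as baskets of tokens that a solver might deliver. An outcome $x_i:Z\to\mathbf R$ records solver $i$'s value for each fill, and outcomes are uniformly bounded. Let $g(z_1,\dots,z_n)$ be the user's value for these fills after routing the rest of the order through the public market. The total gain is
\[
f(x)=\max_z\Big\{g(z)+\sum_i x_i(z_i)\Big\},
\]
which we assume satisfies our standing conditions. No concavity or substitutability is needed.

Suppose that the known actions have finite support. In the \emph{quote mechanism}, solver $i$ submits a binding quote $\hat x_i$ from a finite subset of $X_i$ that contains $0$ and these supports. The platform selects the fills $z$ that attain $f(\hat x)$. Solver $i$ executes $z_i$, pays $\hat x_i(z_i)$ to the user, and receives from the user the rebate $w_i(\hat x)$ defined in~\eqref{eq:contract}. The true outcomes are never verified.

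\begin{theorem}\label{thm:quotes}
If $\bar m=\max_i m_i<1$, the quote mechanism guarantees at least $(J(\mu)-\bar m)/(1-\bar m)$. In a symmetric market, suitable weights give a guarantee of $W^\star-O(1/n)$, and no mechanism guarantees more than $W^\star$.
\end{theorem}

\begin{proof}
The user receives $f(\hat x)-\sum_i w_i(\hat x)$. Identity~\eqref{eq:identity} holds at $\hat x$ whether or not the quotes are truthful. Solver $i$ can take action $a$ and quote truthfully, so $\E\,w_i(x_i',\hat x_{-i})\le U_i+c_a$ for $x_i'\sim F_a$. Since $w_i\ge0$, \eqref{eq:identity} and~\eqref{eq:rents} give
\[
R\ge J(\mu)-\sum_i m_iU_i\ge J(\mu)-\bar m(1-R).
\]
This is the first claim. For the second, divide a maximizer of $W$ equally among the solvers. Then $\bar m=M/n$, and Lemma~\ref{lem:poisson} gives $J(\mu)\ge W^\star-M^2/(2n)$. The same lemma and Theorem~\ref{thm:value} give $V_n\le W^\star$.
\end{proof}

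Unlike the Dutch auction, this mechanism must be told the known actions.

\paragraph{Entry fees.}
The loss of order $\sqrt\gamma$ in Theorem~\ref{thm:congestion} depends on limited liability. Suppose that the platform can observe activity and charge for it in advance. In the setting of that theorem, admit all $n$ solvers, run the Dutch auction, and have each active solver pay the user $\tau=M\gamma$.

Let $N$ be the expected number of active solvers in an equilibrium. A deviation to the known action costs at most $c+\gamma N+\tau$ in expectation. The derivation of~\eqref{eq:main}, with $m_i=M/n$, shows that the expected winning bid is at least $W^\star-M\gamma N-M\tau-M(1/n+h)$. Adding the fees $\tau N$ cancels the unknown $N$, and leaves
\[
R\ \ge\ W^\star-M^2\gamma-M(1/n+h).
\]
With this fee, a large open market loses only $O(\gamma)$ to congestion.

\section{Conclusion}

For a single swap with bounded prices, common known actions and limited liability, the Dutch auction attains the best worst-case guarantee as the market grows. With one known action it also attains the best $1/n$ correction, which determines how many solvers to admit under weak congestion.

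Our upper bounds depend on the criterion. They use the worst equilibrium, and they let the technology be chosen after the mechanism is fixed. A principal can do better if she selects the equilibrium~\cite{Kam}, or draws a contract at random after the technology is fixed~\cite{PT}. We have not determined the optimal intent mechanism under those criteria, or when solvers can be asked to search one at a time. We also do not claim that the exponent $4/3$ is sharp.

\appendix

\section{The worst-case technology}\label{app:upper}

We prove the upper bounds in Theorem~\ref{thm:value}. Free actions that mix a known action with failure go back to~\cite{Car}. A related fixed point is used for two agents with binary output in~\cite[Lemma 5]{Kam}.

We use Glicksberg's theorem~\cite{Gli}. Let $\mathcal C$ be a nonempty compact convex subset of a locally convex Hausdorff space. Then every correspondence from $\mathcal C$ to itself with a closed graph and nonempty convex values has a fixed point.

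\paragraph{Strategies.}
Fix a mechanism. Label the idle action $0$, with $F_0=\delta_0$ and $c_0=0$. Let $\nu_i$ be the average of the distributions $F_a$ over $a\in\mathcal A_i\cup\{0\}$. A message rule $\sigma_i$ assigns to each message a nonnegative function in $L^\infty(\nu_i)$, and these functions sum to one. The message rules form a convex weak-$*$ compact set.

Let $\lambda_i$ be a probability vector on $\mathcal A_i\cup\{0\}$. Write $\pi_{ia}(\lambda,\sigma)$ for the expectation of $w_i$ when $x_i\sim F_a$, each other $x_j$ has law $\sum_{a'}\lambda_{ja'}F_{a'}$, and messages follow $\sigma$.

These functions are jointly continuous, by a standard argument~\cite{Bal}. Each $F_a$ has a bounded density with respect to $\nu_i$. Continuity is therefore immediate if each $w_i(\cdot,b)$ is a finite sum of products of bounded functions of single coordinates. Such sums are dense in $L^1(\bigotimes_j\nu_j)$, and approximating $w_i$ in this norm approximates $\pi_{ia}$ uniformly.

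\paragraph{The fixed point.}
Given $(\lambda,\sigma)$, let $U_i=\max_a(\pi_{ia}-c_a)$, where $a=0$ is allowed. Map $(\lambda,\sigma)$ to the set of pairs $(\lambda',\sigma')$ that satisfy the following for every $i$.
\begin{enumerate}
\item The rule $\sigma_i'$ maximizes $\sum_a\pi_{ia}(\lambda,\sigma_i',\sigma_{-i})$.
\item We have $\sum_a\lambda'_{ia}\pi_{ia}=U_i$, and $\lambda'_{ia}(\pi_{ia}-c_a-U_i)=0$ for every $a\ne0$. Here $\pi$ is evaluated at $(\lambda,\sigma)$.
\end{enumerate}
The second condition can be met. If the idle action attains $U_i$, put all the weight on it. Otherwise some $a\ne0$ attains $U_i$. Then $\pi_{i0}<U_i<\pi_{ia}$, and a mixture of these two actions works. The values of the correspondence are convex and its graph is closed, so it has a fixed point $(\lambda,\sigma)$.

At this point $\sigma_i$ sends optimal messages for $\nu_i$-almost every outcome. It therefore maximizes each $\pi_{ia}$ separately.

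\paragraph{The equilibrium.}
Give solver $i$ one more action, with distribution $\sum_a\lambda_{ia}F_a$ and cost zero. Suppose that every solver takes its new action and follows $\sigma$. Solver $i$ earns $U_i$, and no other action or message rule earns more, so this is an equilibrium. The second condition gives
\[
\lambda_{i0}\,(U_i-\pi_{i0})=\sum_{a\ne0}\lambda_{ia}c_a .
\]
Known costs are positive, so $\lambda_{i0}>0$. Set $\mu_{ia}=\lambda_{ia}/\lambda_{i0}$. The new action then has distribution $H_i$. Limited liability gives $\pi_{i0}\ge0$, and hence $U_i\ge\sum_a\mu_{ia}c_a$. By feasibility,
\[
R\le\E_Hf-\sum_iU_i\le J(\mu).
\]
For an anonymous mechanism in a symmetric market, apply the fixed point theorem to profiles in which all solvers have the same $(\lambda_i,\sigma_i)$. The resulting weights are the same for all solvers. \qed

\medskip
The same argument shows that every technology has an equilibrium. Let $a$ range over all of a solver's actions, and replace the second condition by the requirement that $\lambda_i'$ be supported on maximizers of $\pi_{ia}-c_a$.

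\section{The finite market correction}\label{app:finite}

We prove Theorem~\ref{thm:finite}. The Dutch auction is anonymous, so $D_n\le\Van_n$. Until the last paragraph, implicit constants depend only on $\cmin$.

Let $\mu$ be equal weights with $J(\mu)=\Van_n$. Then $m_i=M/n$ and $M\le1/\cmin$. We may assume $M>0$ and $n\ge2$. Every solver can play the mixed action
\[
F=\frac1M\sum_{i,a}\mu_{ia}F_a,\qquad c=\frac1M\sum_{i,a}\mu_{ia}c_a ,
\]
and $\Lambda=M(1-F)$. Write $W=W(\mu)$. Define $L$ by~\eqref{eq:L} with this $F$ and $M$, so that $L=\int_0^1q^\star(M\Lambda-\Lambda^2/2)$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
J(\mu)=\int_0^1\bigg[1-\Big(\frac{1+MF/n}{1+M/n}\Big)^n\bigg]dp-Mc=W-\frac Ln+O(n^{-2}).
\end{equation}
It suffices to show that $W-R\le L/n+O(n^{-4/3})$ in every equilibrium. Fix an equilibrium with $R\le W$, since otherwise there is nothing to prove.

\paragraph{Stability.}
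By~\eqref{eq:main}, both $\Delta$ and $\int(q-q^\star)^2$ are $O(1/n)$. Hence $\int|q-q^\star|=O(n^{-1/2})$. For $y>0$ let
\[
p_q(y)=\int_0^1\one\{q(t)<y\}\,dt,\qquad p^\star=p_{q^\star},\qquad\beta^\star=\beta_{q^\star}.
\]
Fubini's theorem gives $\int_0^1|p_q-p^\star|\le\int|q-q^\star|$ and $\int_0^1|\beta_q-\beta^\star|\le\int|\psi(q)-\psi(q^\star)|$. The function $\psi$ is convex and decreasing on $[0,1]$. Its steepest chord through $q^\star$ is therefore the one to $0$, whose slope has absolute value $1-\ln q^\star\le1+M$. We conclude that
\begin{equation}\label{eq:stable}
\int_0^1|p_q-p^\star|+\int_0^1|\beta-\beta^\star|=O(n^{-1/2}).
\end{equation}
Define the benchmark margin
\[
\rho(y)=p^\star(y)-\beta^\star(y)=\frac1y\int_0^1q^\star(t)\,\one\{q^\star(t)<y\}\,dt\ \ge0 .
\]
Both $p^\star$ and $\rho$ vanish for $y\le e^{-M}$, and $y\rho(y)$ is nondecreasing.

\paragraph{Ranks.}
Break ties with scores $S_i=B_i+Z_i$, where the $Z_i$ are independent and uniform on $(0,h)$. Let $G_i$ be the continuous CDF of $S_i$, and put $G=\prod_jG_j$ and $G_{-i}=\prod_{j\ne i}G_j$. Let $I$ be the solver with the highest score. This solver wins if $B_I\ge0$. The rank $Y=G(S_I)$ is uniform on $(0,1)$. Since $G(b+h)=\Prob(B\le b)$ at each grid point $b$, we have $B=\beta(Y)$ almost surely.

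For $y\in(0,1)$, let $s$ be the smallest point with $G(s)=y$, and define
\[
\ell_i(y)=\E\Big[\frac{\one\{I=i,\ Y>y\}}Y\Big]=\int_s^\infty\frac{dG_i}{G_i}=-\ln G_i(s).
\]
Then $\sum_i\ell_i(y)=-\ln y$. As $s\le\beta(y)+h$, we have $G_{-i}(\beta(y)+h)\ge G_{-i}(s)=ye^{\ell_i(y)}$. Therefore
\begin{equation}\label{eq:ui}
u_i(p)\ge(p-\beta(y))_+\,y\,(1+\ell_i(y)).
\end{equation}
Let $\delta=n^{-2/3}$, and let $T=\{i:\Prob(I=i)\le\delta\}$ be the solvers who rarely lead. Then $|T|\ge n-n^{2/3}$.

\paragraph{Deviations.}
If $y$ has density $1/(My)$ on $(e^{-M},1)$, then $1+(\ln y)/M$ is uniform on $(0,1)$, and $p^\star(y)$ is the corresponding quantile of $F$. So $p^\star(y)$ has law $F$. From~\eqref{eq:deviation} and~\eqref{eq:ui},
\[
M(U_i+h+c)\ \ge\ \int_{e^{-M}}^1u_i(p^\star(y))\,\frac{dy}y\ \ge\ \int_0^1(p^\star-\beta)_+(1+\ell_i)\,dy .
\]
We have $\int p^\star=\int(1-q^\star)=W+Mc$ and $\int\beta=R$. It follows that
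\[
W-R\ \le\ MU_i+Mh-\int_{e^{-M}}^1(p^\star-\beta)_+\,\ell_i\,dy .
\]
Sum this over $i\in T$. On the range of integration, $\sum_i\ell_i\le M$ and $(p^\star-\beta)_+\ge\rho-|\beta-\beta^\star|$. By~\eqref{eq:stable} and the definition of $\ell_i$,
\begin{equation}\label{eq:sum}
|T|\,(W-R)\ \le\ M\sum_{i\in T}U_i-\E\Big[\frac{\one\{I\in T\}}Y\int_0^Y\rho\Big]+O(n^{-1/2}).
\end{equation}

\paragraph{Profits of small solvers.}
We next show that
\begin{equation}\label{eq:small}
\sum_{i\in T}U_i\ \le\ \E\big[\one\{I\in T\}\,\rho(Y)\big]+O(n^{-1/3}).
\end{equation}
Let
\[
r_i=u_i(p_i)-(p_i-B_i)\,G_{-i}(S_i)\,\one\{B_i\ge0\}.
\]
Since $S_i\le B_i+h$, we have $r_i\ge0$. Solver $i$ could keep its actions and change its bids so as to earn $u_i(p_i)-h$, so $\E r_i\le h$. In particular $\E r_I\le nh\le1/n$.

For $i\in T$ and any $s$,
\[
0\le G_{-i}(s)-G(s)=\Prob\big(S_i>s\ge\max_{j\ne i}S_j\big)\le\delta .
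\]
On the event $\mathcal E=\{I\in T,\ B_I\ge0\}$, this and $p_I-B\le1$ give
\[
u(p_I)\le u_I(p_I)\le Y\,(p_I-\beta(Y))+\delta+r_I .
\]
For every $t\in[0,1]$ we also have $u(t)\ge Y(t-\beta(Y))$. Subtracting,
\[
u(p_I)-u(t)\le Y(p_I-t)+\delta+r_I .
\]
Take $t=p_q(Y+\kappa)$, where $\kappa=n^{-1/3}$. To the right of $t$, the slope of $u$ is at least $Y+\kappa$. Hence $p_I\le p_q(Y+\kappa)+(\delta+r_I)/\kappa$. On $\mathcal E$, the winner's margin therefore satisfies
\begin{align*}
p_I-B\ \le\ \rho(Y)&+\big[p_q(Y+\kappa)-p_q(Y)\big]+\frac{\delta+r_I}\kappa\\
&+|p_q(Y)-p^\star(Y)|+|\beta(Y)-\beta^\star(Y)| .
\end{align*}
All terms on the right are nonnegative. The bracket has expectation at most $\kappa$, because $p_q$ is nondecreasing with values in $[0,1]$. The next term has expectation $O(n^{-1/3})$, and the last two are bounded by~\eqref{eq:stable}. Since costs are nonnegative, $\sum_{i\in T}U_i\le\E[(p_I-B)\one_{\mathcal E}]$. This proves~\eqref{eq:small}.

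\paragraph{Combining the bounds.}
Let $\phi(y)=M\rho(y)-y^{-1}\int_0^y\rho$. Inequalities~\eqref{eq:sum} and~\eqref{eq:small} give
\[
|T|\,(W-R)\le\E\big[\one\{I\in T\}\,\phi(Y)\big]+O(n^{-1/3}).
\]
Because $z\rho(z)$ is nondecreasing and vanishes below $e^{-M}$,
\[
\int_0^y\rho(z)\,dz\le y\rho(y)\int_{e^{-M}}^1\frac{dz}z=My\rho(y).
\]
Thus $\phi\ge0$, and we may drop the indicator. By Fubini's theorem,
\[
\E\phi(Y)=\int_0^1(M+\ln y)\,\rho(y)\,dy
=\int_0^1q^\star(t)\int_{q^\star(t)}^1\frac{M+\ln y}y\,dy\,dt=L .
\]
Dividing by $|T|\ge n-n^{2/3}$ gives $W-R\le L/n+O(n^{-4/3})$, as required.

\paragraph{One known action.}
For arbitrary weights,
\[
-\ln H_i(p)=\ln(1+m_i)-\ln(1+m_iF(p)).
\]
This is concave in $m_i$, because $F/(1+m_iF)\le1/(1+m_i)$. For a fixed total weight, equal weights therefore minimize $\prod_iH_i(p)$ at every $p$, and so they maximize $J$. Hence $V_n=\Van_n$.

Now view $W$ and $L$ as functions of the total weight $s\in[0,1/c]$. Expansion~\eqref{eq:taylor} is uniform in $s$, so
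\[
V_n=\max_s\{W(s)-L(s)/n\}+O(n^{-2}).
\]
If $c<\E_Fp$, then $W$ is strongly concave on this interval, and its maximizer is the $M$ in the statement. The function $L$ is Lipschitz. The maximum is therefore $W^\star-L(M)/n+O(n^{-2})$, uniformly for $c$ in compact subsets of $(0,\E_Fp)$. The expansion of $D_n$ follows from the first part of the theorem. \qed

\end{document}
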